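# Minimax Rates of Weighted Parameter Averaging for Distributed SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted parameter averaging (WPA) trains a linear model on each of $M$ partitions of $L$ examples, and then fits the weights of these models on all $ML$ examples. We determine what this approach can achieve when the local training rule is arbitrary. Up to logarithmic factors, its minimax excess SVM objective is $\frac{1}{\lambda(M+L)}$, against $\frac{1}{\lambda ML}$ for centralized training. The lower bound allows exact real vectors and weights chosen by an oracle. It comes from separable data in dimension $(M+L)\,\mathrm{polylog}(M+L)$ on which every function of the local models' scores has error close to $\frac12$. It also covers piecewise polynomial merging rules, which include all one-round protocols with finite messages.

## 1 Introduction

When a training set is spread over a cluster, moving parameter vectors between machines is often the main cost of training a support vector machine (SVM). Methods in which each machine transmits a single vector are therefore attractive. The basic question is whether they can be as accurate as an SVM trained on all the data.

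Suppose that $N=ML$ independent examples in $\mathbb R^d$ are divided equally among $M$ machines. Parameter averaging (PA) returns the mean of the local solutions [13, 22]. It matches centralized training for smooth problems with large partitions [21], but its bias can make it no better than one machine [17]. Optimal weights have been studied for particular local estimators [10, 19].

Das and Bhattacharya [7] proposed *weighted parameter averaging* (WPA), which minimizes the global SVM objective over the span of the local solutions. In their experiments it removes most of the bias of PA, improves as $M$ grows, and comes close to the centralized SVM. They give no bound on its bias. This leaves open whether learnt weights, perhaps with better local models, recover the centralized rate.

Known communication lower bounds do not settle this question. Arjevani and Shamir [1] show that one round needs $\Omega(d^2)$ bits for certain quadratics, and Dagan, Kur and Shamir [6] show the same for linear separators. Both split the data adversarially. Dagan and Feldman [5] treat independent examples, but each machine holds one example and sends far fewer than $d$ bits. Moreover, WPA is not a one-round protocol, since its weights are fitted interactively. Counting its bits is also problematic: signed weights can cancel the leading digits of the local vectors, so rounding may change their span completely.

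We show that learnt weights make $M$ and $L$ add, whereas pooling the data makes them multiply.

- With $r\le L$ vectors per machine, the minimax excess objective is $1/(\lambda(L+rM))$ up to logarithmic factors (Theorem 3.3). For $r=1$ and $M=L$, the best excess hinge risk is about $N^{-1/4}$ instead of $N^{-1/2}$.
- If $d$ exceeds $L+rM$ by a polylogarithmic factor, there are separable distributions on which no weighting, vote or stacking of the local models is noticeably better than guessing (Theorem 2.6).
- For every $L$, fewer than $d/\mathrm{polylog}\,d$ local models improve on the worst-case classification error of one machine by at most a factor $O(\log d)$ (Theorem 3.2).
- The local SVMs used in [7] are minimax optimal up to logarithms when $M\le L$. They can be far from optimal when $M\gg L$ (Theorem 3.1).

The main technical step is a lower bound for real-valued messages with arbitrary encoders. We show that the effect of one vector on the span can be described by $O(d\log d)$ bits, however ill-conditioned the local models are. The description depends on unknown parameters, so it does not give a finite protocol. It can nevertheless be used inside a Gaussian integration by parts.

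## 2 Limits of Weighted Parameter Averaging

This section defines the methods under study, gives a simple upper bound, and proves the main lower bound in section 2.4. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked matrix norms are operator norms.

### 2.1 Background

Examples $(x,y)\in\mathbb R^d\times\{-1,+1\}$ are drawn independently from a distribution $P$ with $\|x\|\le1$. Hyperplanes pass through the origin. Let

$$R(w)=\mathbb E\max(0,1-yw^Tx),\qquad F(w)=\lambda\|w\|^2+R(w),\qquad F^*=\min_wF(w),$$

and let $\hat F$ be the empirical version of $F$ on all $N$ examples. Given a matrix $\hat W$ whose columns are the local models, WPA returns

$$w_{WPA}=\hat W\hat\beta,\qquad \hat\beta\in\arg\min_\beta\hat F(\hat W\beta).\tag{1}$$

We use two known facts. First, if $\tilde w$ minimizes the empirical objective $\tilde F$ on $n'$ examples, then stability [16, Corollary 13.6] gives

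$$\mathbb EF(\tilde w)-\frac2{\lambda n'}\le\mathbb E\tilde F(\tilde w)\le F^*.\tag{2}$$

Second, by [18, Theorem 1], with probability at least $1-\delta$ every $w$ satisfies

$$F(w)-F^*\le2\big(\hat F(w)-\min\hat F\big)+\frac{C\log(2/\delta)}{\lambda N}.\tag{3}$$

In all constructions below we specify the law of the signed example $z=yx$. The label $y$ is uniform and independent of $z$.

### 2.2 WPA with arbitrary local rules

In an **$r$-vector rule**, each machine applies any measurable function to its partition and obtains $r$ vectors in $\mathbb R^d$. These $rM$ vectors are the columns of $\hat W$. Machines may use different functions, and both shared and private randomness. The method of [7] is a $1$-vector rule.

Our lower bound also allows nonlinear processing at the master. In a **$(q,p,\Delta)$-scheme**, machine $m$ sends an arbitrary measurable function $v_m\in\mathbb R^q$ of its partition, and the master forms

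$$\hat W=\Phi(v_1,\dots,v_M)\in\mathbb R^{d\times p}.$$

We require a list of at most $\Delta$ test polynomials of degree at most $\Delta$ with the following property. On each set where their signs in $\{-,0,+\}$ are constant, every entry of $\Phi$ is a polynomial of degree at most $\Delta$. Here $q,p,\Delta\ge1$, and all maps may depend on a random seed independent of the data.

An $r$-vector rule is an $(rd,rM,1)$-scheme. Coordinatewise medians and separate weights for blocks of coordinates are also schemes. So is any protocol with $q$ bits per machine and an arbitrary decoder that outputs a vector: take $p=1$ and $\Delta=Mq$.

We judge $\hat W$ by the best classifier that can be built from its scores:

$$\mathrm{err}_P(\hat W)=\inf_f\ \Pr_{(x,y)\sim P}\big(f(\hat W^Tx)\ne y\big)\le\tfrac12 .$$

The infimum is over all measurable $f$, chosen with knowledge of $P$. A lower bound on this quantity therefore applies to every way of learning weights, with any amount of interaction.

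### 2.3 A distributed algorithm for WPA

Let $1\le r\le L$ and $n=L+rM$. The following rule uses either local SVMs, as in [7], or a subspace spanned by random examples, as in [2, 9].

> **Algorithm 1.**
> 1. If $L\ge rM$, each machine sends its local SVM solution.
> 2. Otherwise, each machine sends its first $r$ feature vectors.
> 3. The weights are obtained from (1), for instance by the ADMM procedure of [7].

**Lemma 2.1.** *Algorithm 1 satisfies $\mathbb EF(w_{WPA})-F^*\le C/(\lambda n)$.*

**Proof:** An SVM solution lies in the span of its training examples. So in both cases the column space of $\hat W$ contains the SVM solution $\tilde w$ on a fixed set of $n'=\max(L,rM)\ge n/2$ examples. The other examples are independent of $\tilde w$, and (2) gives

$$\mathbb E\hat F(w_{WPA})\le\mathbb E\hat F(\tilde w)\le F^*+\frac{2}{\lambda n'}.$$

Applied to all the data, (2) gives $\mathbb E\min\hat F\ge F^*-2/(\lambda N)$. Substitute both bounds in (3), after integrating its tail. ∎

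### 2.4 Bound on accuracy of WPA

Fix $d\ge2$, $0<\varepsilon<\frac12$ and a $(q,p,\Delta)$-scheme. Assume, for a sufficiently small absolute constant $c_0$, that

$$L\le\frac{c_0d}{\log d},\qquad p\le\frac{c_0\varepsilon^2d}{\log^2d},\qquad Mq\log(d\Delta)\le\frac{c_0\varepsilon^4d^2}{\log^5d}.\tag{4}$$

Define

$$k=\lceil\log_2d\rceil,\qquad b=\Big\lfloor\frac d{k+5}\Big\rfloor,\qquad\mu=\frac{\varepsilon}{2\sqrt{k+1}},\qquad\sigma=\frac{\mu}{16\sqrt{\log d}}.$$

Conditions (4) force $d$ to be large. They also imply $L\le b/2$, $M\le d^2$, $q\le d^2$ and $\varepsilon\ge d^{-1/2}$.

We first work with Gaussian classes, and make them bounded and separable at the end. Divide the coordinates into blocks $0,\dots,k$ of size $b$ and a block $k+1$ of size $4b$. Any remaining coordinates of the data are zero and will be ignored. Write $[v]_i$ for the vector equal to $v$ in block $i$ and zero elsewhere.

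Draw independent Haar orthogonal $b\times b$ matrices $U_1,\dots,U_k$. Independently draw a $4b\times b$ matrix $U_{k+1}=G$ with independent $\mathcal N(0,1/b)$ entries. Given these matrices, a signed example is

$$z=\mu[t_0]_0+\sum_{i=1}^{k+1}\big([U_ia_i]_i-[a_i]_{i-1}\big)+\sigma[\xi]_{k+1}.\tag{5}$$

Here $t_0$ is a fixed unit vector, and $a_i\sim\mathcal N(0,I_b)$ and $\xi\sim\mathcal N(0,I_{4b})$ are drawn independently for each example. Put

$$t_i=U_it_{i-1},\qquad t=t_k,\qquad g=t_{k+1}=Gt.$$

The chain is modelled on Nesterov's hard quadratic [14] and on pointer chasing [15]. Its last link follows an idea of [1]: a machine must describe $Gt$ without knowing $t$.

Let $\Pi$ be the orthogonal projector in $\mathbb R^{4b}$ onto the span of the last blocks of the columns of $\hat W$. For machine $m$ we use the following notation.

- $\Xi_m\in\mathbb R^{4b\times L}$ has the local noise vectors $\xi$ as columns.
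- $A_m\in\mathbb R^{b\times L}$ has the local vectors $a_{k+1}$ as columns, and $s_m=A_m^Tt$.
- $\mathcal C_m$ is the noiseless local data, meaning all pairs $(a_i,U_ia_i)$, $1\le i\le k+1$, of its $L$ examples.

We fix the seed and the labels, since all bounds will be uniform in them. Then $v_m$ is a function of $(\mathcal C_m,\Xi_m)$. Expectations in the lemmas include the random matrices.

Lemma 2.2 shows that accurate classification requires $\|\Pi g\|$ to be large. Lemma 2.3 shows that one machine knows little about $t$, and Lemma 2.4 replaces its message by a short description. Lemma 2.5 combines these two facts to bound $\|\Pi g\|$. Theorem 2.6 concludes.

**Lemma 2.2.** *Under (5), $\mathrm{err}(\hat W)\ge\frac12-\rho/\sqrt{2\pi}$, where $\rho^2=\varepsilon^2/4+256\|\Pi g\|^2\log d$.*

**Proof:** Let $w=(w_0,\dots,w_{k+1})$ lie in the column space of $\hat W$, and put $\delta_i=U_i^Tw_i-w_{i-1}$. Then $w^Tz$ is Gaussian, with mean $\mu t_0^Tw_0$ and variance

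$$V(w)=\sum_{i=1}^{k+1}\|\delta_i\|^2+\sigma^2\|w_{k+1}\|^2.$$

We have $t_{i-1}^T\delta_i=t_i^Tw_i-t_{i-1}^Tw_{i-1}$. Also $t_0,\dots,t_k$ are unit vectors and $\Pi w_{k+1}=w_{k+1}$. Telescoping and Cauchy–Schwarz give

$$|t_0^Tw_0|=\Big|(\Pi g)^Tw_{k+1}-\sum_it_{i-1}^T\delta_i\Big|\le\sqrt{k+1+\|\Pi g\|^2/\sigma^2}\,\sqrt{V(w)}.$$

Thus the ratio of mean to standard deviation is at most $\rho$ for every such $w$.

Given $y=\pm1$, the scores $\hat W^Tx$ are Gaussian with opposite means and the same covariance. Their Bayes classifier is therefore linear. Its error is at least $\Pr(\mathcal N(0,1)>\rho)\ge\frac12-\rho/\sqrt{2\pi}$. ∎

**Lemma 2.3.** *For every $m$, $\ \mathbb E\big\|\mathbb E[s_ms_m^T\mid\mathcal C_m]\big\|\le12$.*

The proof is in Appendix A. For the next lemma, fix $m$. Write $\Pi(v,\omega)$ for the projector obtained when machine $m$ sends $v$ and the other machines send $\omega$.

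**Lemma 2.4.** *Let $\eta=d^{-10}$. There is a number $K$ with $\log K\le Cq\log(d\Delta)$ such that the following holds. For every probability distribution $\nu$ of $\omega$, there is a Borel map $v\mapsto\hat v$ on $\mathbb R^q$ with at most $K$ values and*

$$\int\|\Pi(v,\omega)-\Pi(\hat v,\omega)\|^2\,d\nu(\omega)\le\eta^2\qquad\text{for all }v.$$

The proof is in Appendix B.

**Lemma 2.5.** $\displaystyle\ \mathbb E\|\Pi g\|^2\le\frac{2p}b+\frac{CMq\log(d\Delta)}{\sigma^2b^2}.$

**Proof:** Write $J=\mathbb E\|\Pi g\|^2$.

*Step 1: integration by parts.* Condition on $U_1,\dots,U_k$, on the vectors $a_i$ of all examples, and on $G_\perp=G(I-tt^T)$. Then $g\sim\mathcal N(0,I_{4b}/b)$. The only random parts of the data are the last blocks

$$X_m=gs_m^T+G_\perp A_m+\sigma\Xi_m.$$

So $\Pi$ is a function of $X=(X_1,\dots,X_M)$. The gradient in $g$ of the joint log-density of $(g,X)$ is $-bg+\sigma^{-1}\sum_m\Xi_ms_m$. For fixed $X$, the vector field $g\mapsto\Pi g$ has divergence $\mathrm{tr}\,\Pi\le p$. Integrating by parts in $g$ gives

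$$bJ\le p+\frac1\sigma\sum_{m=1}^M\mathbb E\langle\Pi g,\Xi_ms_m\rangle.\tag{6}$$

Since $X$ is held fixed, no regularity of the local rules is needed.

*Step 2: separating the machines.* Let $\mathcal G$ be generated by $U_1,\dots,U_k$, $G$ and the vectors $a_i$ of all examples. The matrices $\Xi_m$ are independent of each other and of $\mathcal G$. Define

$$h_m=\mathbb E[\Pi g\mid\mathcal G,\Xi_m]-\mathbb E[\Pi g\mid\mathcal G].$$

These are projections of $\Pi g$ on mutually orthogonal subspaces of $L^2$. As $s_m$ is $\mathcal G$-measurable,

$$\sum_m\mathbb E\|h_m\|^2\le J,\qquad\mathbb E\langle\Pi g,\Xi_ms_m\rangle=\mathbb E\langle h_m,\Xi_ms_m\rangle.\tag{7}$$

*Step 3: one machine.* Fix $m$ and drop it from the notation. Fix the value of $\mathcal C$, and write $\mathbb E_{\mathcal C}$ for the conditional expectation. The message $v$ is now a function of $\Xi$ alone. Hence it is independent of $(\mathcal G,\omega)$, where $\omega$ denotes the other messages.

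Apply Lemma 2.4 with $\nu$ the conditional law of $\omega$ given $\mathcal C$. For $v'\in\mathbb R^q$ set

$$H(v')=\mathbb E[\Pi(v',\omega)\mid\mathcal G]-\mathbb E[\Pi\mid\mathcal G].$$

Then $h=H(v)g$. Put $\hat h=H(\hat v)g$ and $D=H(v)-H(\hat v)$. Two orthogonal projectors differ by at most $1$ in norm, so $\|D\|\le1$. Jensen's inequality and the conditional independence of $v$ and $\omega$ give $\mathbb E_{\mathcal C}\|D\|^2\le\eta^2$. Therefore

$$\mathbb E_{\mathcal C}\|h-\hat h\|^2\le\mathbb E_{\mathcal C}\big[\|D\|\,\|g\|^2\big]\le\eta\,(\mathbb E_{\mathcal C}\|g\|^4)^{1/2}.\tag{8}$$

Let $\bar\Xi=\mathbb E_{\mathcal C}[\Xi\mid\hat v]$, which by independence equals $\mathbb E_{\mathcal C}[\Xi\mid\mathcal G,\hat v]$. We bound it by the argument used for Fisher information in [3]. Suppose a value of $\hat v$ has probability $\pi>0$, and $\bar\Xi=Y$ at that value. Jensen's inequality gives

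$$e^{\|Y\|_F^2}\le\pi^{-1}\,\mathbb Ee^{\langle Y,\Xi\rangle}=\pi^{-1}e^{\|Y\|_F^2/2}.$$

So $\|Y\|_F^2\le2\log(1/\pi)$, and $\mathbb E_{\mathcal C}\|\bar\Xi\|_F^2\le2\log K$. Since $\bar\Xi$ and $s$ are independent given $\mathcal C$,

$$\mathbb E_{\mathcal C}\|\bar\Xi s\|^2\le2\log K\cdot\|\mathbb E_{\mathcal C}\,ss^T\|.\tag{9}$$

Both $\hat h$ and $s$ are determined by $(\mathcal G,\hat v)$. It follows that

$$\mathbb E_{\mathcal C}\langle h,\Xi s\rangle=\mathbb E_{\mathcal C}\langle h,\bar\Xi s\rangle+\mathbb E_{\mathcal C}\langle h-\hat h,(\Xi-\bar\Xi)s\rangle,$$

and that $\mathbb E_{\mathcal C}\|(\Xi-\bar\Xi)s\|^2\le\mathbb E_{\mathcal C}\|\Xi s\|^2$. Apply Cauchy–Schwarz to both terms, using (8) and (9). The resulting bound no longer involves the map $v\mapsto\hat v$, so we can average it over $\mathcal C$. We have $\mathbb E\|g\|^4\le25$ and $\mathbb E\|\Xi s\|^2=4bL$. Cauchy–Schwarz and Lemma 2.3 now give

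$$\mathbb E\langle h,\Xi s\rangle\le\sqrt{24\log K\cdot\mathbb E\|h\|^2}+\sqrt{20\eta bL}\le\sqrt{24\log K\cdot\mathbb E\|h\|^2}+d^{-4}.$$

*Step 4: summation.* By (6), (7) and $M\le d^2$,

$$bJ\le p+\frac{\sqrt{24MJ\log K}}\sigma+\frac1{\sigma d^2}\le p+\frac{bJ}2+\frac{12M\log K}{\sigma^2b}+\frac1{\sigma d^2}.$$

The last term is at most $1/(\sigma^2b)$. Rearranging proves the lemma. ∎

**Theorem 2.6.** *For every $(q,p,\Delta)$-scheme satisfying (4), there are a distribution $P$ with $\|x\|\le1$ and a unit vector $u$ such that*

$$y\,u^Tx\ge\gamma:=\frac{c\,\varepsilon}{\sqrt d\,\log d}\ \text{ almost surely},\qquad\text{and}\qquad\mathbb E\,\mathrm{err}_P(\hat W)\ge\frac12-\varepsilon.$$

**Proof:** Run the scheme on the examples (5) divided by $13\sqrt d$, extending the local rules by zero outside the unit ball. The scaling can be absorbed in the local rules and does not affect $\mathrm{err}$, so the lemmas apply.

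We have $b\ge cd/\log d$ and $\sigma^2b^2\ge c\varepsilon^2d^2/\log^4d$. For small $c_0$, Lemma 2.5 and (4) give $\mathbb E\rho^2\le\varepsilon^2$. By Lemma 2.2, the nonnegative variable $\frac12-\mathrm{err}(\hat W)$ has mean at most $0.4\,\varepsilon$.

The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+\tau$ of $\sqrt{n_1}$ with probability at least $1-2e^{-\tau^2/2}$ [8]. Hence those of $G$ lie in $[\frac12,4]$ with probability at least $1-2e^{-b/8}\ge0.8$. We can therefore fix $U_1,\dots,U_k,G$ so that this event holds and the expected error over the data is at least $\frac12-\frac\varepsilon2$.

Let

$$w^*=\big(t_0,\dots,t_k,\;G(G^TG)^{-1}t\big).$$

Its last block has norm at most $2$, and all its $\delta_i$ vanish. So $\|w^*\|\le\sqrt{k+5}$, and $z^Tw^*$ has mean $\mu$ and variance at most $4\sigma^2$. Thus

$$\Pr(z^Tw^*<\mu/2)\le e^{-\mu^2/(32\sigma^2)}=d^{-8}.$$

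Also $\|z\|\le1+6\|(a_1,\dots,a_{k+1},\xi)\|$, which is at most $13\sqrt d$ except with probability $e^{-d/2}$.

Define $P$ by conditioning $z$ on $z^Tw^*\ge\mu/2$ and $\|z\|\le13\sqrt d$, and then dividing by $13\sqrt d$. Its margin is at least $\mu/(26\sqrt{d(k+5)})$, which has the stated order. Conditioning moves the law of one example by at most $2d^{-8}$ in total variation. There are $N\le d^3$ training examples and one test example. The expected error therefore changes by at most $2(N+1)d^{-8}\le\varepsilon/2$. ∎

In particular, when $L\le c_0d/\log d$, a one-round protocol needs $\Omega(d^2/\log^6d)$ bits in total to output a hyperplane with any constant advantage. This is a counterpart for randomly partitioned data of the bounds in [1, 6].

## 3 Minimax Results

We now compare WPA with local and centralized training. We begin with the original choice of local models, and then optimize over all choices.

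### 3.1 Result on a toy distribution

The gain from many partitions in Lemma 2.1 is not automatic. A feature that matters for the population may occur in no local support vector.

**Theorem 3.1.** *Let $\lambda\le1/(1000L)$ and $M\le\frac12e^{L/32}$. There is a distribution on which WPA with local SVM solutions has expected excess objective at least $\frac15$, for any choice of weights.*

**Proof:** Take orthonormal vectors $e_0,e_1,f_1,\dots,f_J$ with $J=\lceil1/\lambda\rceil$. Let $z$ equal

- $(e_0+f_j)/2$ with probability $\frac12$, where $j$ is uniform;
- $(e_1-e_0)/2$ with probability $\frac14$;
- $-e_0/4$ with probability $\frac14$.

By Hoeffding's inequality, with probability at least $\frac12$ every partition has at least $L/8$ examples of the third type. Assume this, and write $\alpha=w^Te_0$.

Taking $\alpha=-4$ and weight $6$ on each locally observed $f_j$ gives a local objective of at most $52\lambda L<\frac1{16}$. Any $w$ with $\alpha>-2$ has local objective above $\frac1{16}$. So every local solution has $\alpha\le-2$. The second type then has zero loss without using $e_1$, and every local solution is orthogonal to $e_1$.

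For $w\perp e_1$, let $\tau$ be the norm of its component in the span of the $f_j$. Then

$$F(w)\ge\tfrac12\big(1-\tfrac\alpha2\big)_++\tfrac14\big(1+\tfrac\alpha2\big)_++\tfrac14\big(1+\tfrac\alpha4\big)_+-\frac{\tau}{4\sqrt J}+\lambda\tau^2\ge\frac78-\frac1{64}.$$

On the other hand, $F(2e_0+4e_1)=\frac38+20\lambda$. The gap exceeds $\frac25$. ∎

For $L=\lceil32\log(2M)\rceil$ and $\lambda=1/(1000L)$, Algorithm 1 with $r=1$ has excess objective $O(\log M/M)$ on the same distribution.

### 3.2 Comparison of accuracies

Let $\mathcal E$ be the infimum over $r$-vector rules of the supremum of $\mathbb E\,\mathrm{err}_P(\hat W)$ over separable distributions on the unit ball of $\mathbb R^d$.

**Theorem 3.2.** *If $d\ge3$ and $rM\le cd/\log^6d$, then for every $L$,*

$$c\min\Big\{1,\frac d{L\log d}\Big\}\le\mathcal E\le\frac d{L+1}.$$

*The upper bound is attained by the hard-margin SVM of a single machine.*

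**Proof:** By Carathéodory's theorem, the hard-margin solution on $L+1$ examples is a nonnegative combination of at most $d$ signed examples with active constraints. Deleting any other example leaves it unchanged. The upper bound follows by exchangeability, as in the classical leave-one-out argument.

For the lower bound we use Theorem 2.6 in dimension $d-1$, with $\varepsilon=\frac18$ and $L_0=\lfloor c_0(d-1)/\log(d-1)\rfloor$ examples per machine. Put $\pi=\min\{1,L_0/(2L)\}$. For a distribution $P$ in dimension $d-1$, let $\tilde P$ have signed example $(0,z)$ with probability $\pi$, and $(1,0)$ otherwise. It is separable whenever $P$ is.

A machine with $L_0$ examples from $P$ can simulate $L$ examples from $\tilde P$. By the Chernoff bound it runs out with probability at most $e^{-L_0/6}$, in which case it sends zeros. Otherwise it applies the given rule and deletes the first coordinate of each output. This defines an $r$-vector rule satisfying (4). Let $P$ be its hard distribution.

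The error of a matrix under $\tilde P$ is at least $\pi$ times the error under $P$ of that matrix without its first row. So the expected error of the given rule is at least $\pi(\frac38-Me^{-L_0/6})\ge\pi/4$. ∎

If instead $rM\ge d$, the machines can send a basis. Fitting the weights then reproduces the centralized hard-margin SVM, whose expected error is at most $d/(N+1)$. Up to logarithms, the worst-case error thus stays at the single-machine level until there are enough local models to span the whole space.

### 3.3 Rates of convergence

Let $R_B^*=\min_{\|w\|\le B}R(w)$. Below, the infimum is over $r$-vector rules and ways of choosing $w$ in the column space of $\hat W$. The supremum is over distributions with $\|x\|\le1$.

**Theorem 3.3.** *Let $1\le r\le L$, $n=L+rM$ and $d\ge Cn\log^6n$. For $0<\lambda\le\frac1{50}$ and $B\ge2$,*

$$c\min\Big\{1,\frac1{\lambda n\log^8n}\Big\}\le\inf\,\sup_P\ \mathbb E\big[F(w)-F^*\big]\le C\min\Big\{1,\frac1{\lambda n}\Big\},$$

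$$c\min\Big\{1,\frac B{\sqrt n\,\log^4n}\Big\}\le\inf\,\sup_P\ \mathbb E\big(R(w)-R_B^*\big)_+\le C\min\Big\{1,\frac B{\sqrt n}\Big\}.$$

*The upper bounds hold with weights learnt by (1). The lower bounds hold even if the weights depend on $P$.*

**Proof:** Sending zero vectors gives excess at most $1$ in both cases. The first upper bound then follows from Lemma 2.1. For the second, use $(R(w)-R_B^*)_+\le\lambda B^2+F(w)-F^*$ with $\lambda=1/(B\sqrt n)$.

For the lower bounds, choose $d'<d$ of order $n\log^6n$, large enough that $r$-vector rules in dimension $d'$ satisfy (4) with $\varepsilon=\frac18$. Map each signed example $z\in\mathbb R^{d'}$ independently to

$$\tilde z=\begin{cases}(1,z)/\sqrt2&\text{with probability }7/8,\\(-1,0)/\sqrt2&\text{with probability }1/8,\end{cases}$$

and pad with zeros. Apply the given rule, and keep only the $d'$ output coordinates that correspond to $z$. This is an $r$-vector rule in dimension $d'$, with matrix $\hat W'$.

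Theorem 2.6 supplies $P$, $u$ and $\gamma$ with $\gamma^{-2}\le Cn\log^8n$ and $\mathbb E\,\mathrm{err}_P(\hat W')\ge\frac38$. Since the error never exceeds $\frac12$, the event $\mathrm{err}_P(\hat W')\ge\frac14$ has probability at least $\frac12$.

Padded coordinates of $w$ only increase the objective, so write $w=\sqrt2\,(1-\theta,w')$. Under the law of $\tilde z$,

$$F(w)=2\lambda(1-\theta)^2+2\lambda\|w'\|^2+\tfrac18(2-\theta)_++\tfrac78\,\mathbb E(\theta-z^Tw')_+.$$

On the above event, every available $w'$ has $\Pr(z^Tw'\le0)\ge\frac14$. So for $0\le\lambda\le\frac1{50}$, every available $w$ satisfies

$$F(w)\ge2\lambda+\tfrac14-\big(4\lambda+\tfrac18\big)\theta+\tfrac7{32}\theta_+\ge2\lambda+\tfrac14.$$

In contrast, the comparator with $w'=\theta u/\gamma$ and $0\le\theta\le1$ satisfies

$$F(w)\le2\lambda+\frac14-\frac\theta8+\frac{2\lambda\theta^2}{\gamma^2}.$$

Taking $\theta=\min\{1,\gamma^2/(32\lambda)\}$ leaves a gap of at least $\theta/16$, which proves the first lower bound. For the second, take $\lambda=0$ and $\theta=\min\{1,B\gamma/2\}$. The comparator has squared norm at most $2+B^2/2\le B^2$, and the gap is at least $\theta/8$. ∎

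Centralized training attains the same upper bounds with $N$ in place of $n$. Once $M$ is more than polylogarithmic, matching a nontrivial centralized guarantee therefore requires $r\ge L/\mathrm{polylog}\,N$. Each machine must send nearly as many vectors as it has examples.

## 4 Conclusion

Up to logarithmic factors, the best combination of $M$ local linear models, each trained on $L$ examples, is worth $M+L$ examples in the worst case. For fixed $N$ this is $M+N/M$. The best guarantee first deteriorates as partitions are added, is weakest near $M=\sqrt N$, and then recovers. The recovery agrees with the trend observed in [7], although local SVMs do not always achieve it. These are worst-case statements, and WPA can do much better on particular distributions. The exact logarithmic factors remain open.

## Appendix A

**Proof of Lemma 2.3:** Drop the index $m$. For $1\le i\le k$, let $Q_i$ be the projector onto the span of the $L$ local vectors $a_i$. It has rank $L$ almost surely.

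Given $\mathcal C$, the matrices $U_1,\dots,U_k$ are independent and $U_iQ_i$ is known. On the kernel of $Q_i$, the matrix $U_i$ is a uniformly random isometry onto the orthogonal complement of the range of $U_iQ_i$. This random part has mean zero and is independent of $t_{i-1}$. Hence $\Sigma_i=\mathbb E[t_it_i^T\mid\mathcal C]$ satisfies

$$\Sigma_i=U_iQ_i\Sigma_{i-1}Q_iU_i^T+\frac{\mathrm{tr}\big((I-Q_i)\Sigma_{i-1}\big)}{b-L}\,\big(I-U_iQ_iU_i^T\big).$$

Put $\bar t_0=t_0$ and $\bar t_i=U_iQ_i\bar t_{i-1}$. Since $\mathrm{tr}\,\Sigma_{i-1}=1$, induction gives

$$\Sigma_i\preceq\bar t_i\bar t_i^{\,T}+\frac{I}{b-L}.$$

Unconditionally, $Q_i$ is independent of $\bar t_{i-1}$ and has mean $(L/b)I$. Therefore

$$\mathbb E\|\bar t_k\|^2=(L/b)^k\le2^{-k}\le1/b.$$

Finally, $\mathbb E[ss^T\mid\mathcal C]=A^T\Sigma_kA$, where $A$ is a $b\times L$ standard Gaussian matrix independent of $\bar t_k$. Its norm has mean at most $\sqrt b+\sqrt L$ [8], and variance at most $1$ by the Gaussian Poincaré inequality. So $\mathbb E\|A\|^2\le4b$, and

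$$\mathbb E\|A^T\Sigma_kA\|\le4b\Big(\frac1b+\frac2b\Big)=12.\qquad∎$$

## Appendix B

We use Warren's theorem in the following form [20, 12]: $\ell$ real polynomials of degree at most $D\ge1$ in $q$ variables take at most $(22D\ell)^q$ sign vectors in $\{-,0,+\}^\ell$. Algebraic formulas for projectors were used to bound pseudo-dimension in [4]. The passage from sign vectors to a net is Dudley's argument [11].

**Proof of Lemma 2.4:** Let $\Gamma$ be the set of multiples of $\eta/(2d)$ in $[-1,1]$. Fix $\omega_1,\dots,\omega_T$. The *pattern* of $v\in\mathbb R^q$ is the list of signs of

$$\Pi(v,\omega_\tau)_{ii'}-\zeta,$$

over all $\tau\le T$, all entries $(i,i')$ and all $\zeta\in\Gamma$. We first count patterns.

The test polynomials of $\Phi$, evaluated at the $T$ points $(v,\omega_\tau)$, divide $\mathbb R^q$ into at most $(22T\Delta^2)^q$ sign classes. Fix one class and one $\tau$. On this class, the last block $W$ of rows of $\hat W$ is polynomial in $v$, of degree at most $\Delta$. Put $S=WW^T$, and expand in a scalar $\kappa$:

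$$\det(\kappa I+S)=\sum_{j=0}^{4b}e_j\kappa^{4b-j},\qquad S\,\mathrm{adj}(\kappa I+S)=\sum_{j=0}^{4b}E_j\kappa^{4b-j}.$$

The $e_j$ and the entries of the $E_j$ are polynomials in $v$ of degree at most $2d\Delta$. Let $j^*$ be the largest index with $e_{j^*}\ne0$. Then $e_{j^*}>0$, because $S$ is positive semidefinite, and

$$\Pi(v,\omega_\tau)=\lim_{\kappa\downarrow0}S(\kappa I+S)^{-1}=E_{j^*}/e_{j^*}.$$

Within the class, the pattern is therefore determined by the signs of the polynomials $e_j$ and $(E_j)_{ii'}-\zeta e_j$, taken over all $\tau$. There are at most $CTd^{14}$ of them. A second application of Warren's theorem shows that the total number of patterns is at most $(Td\Delta)^{Cq}$.

Now consider the pseudometric

$$\mathrm{dist}(v,v')^2=\int\|\Pi(v,\omega)-\Pi(v',\omega)\|^2\,d\nu(\omega).$$

Take $K'\ge3$ points at pairwise distance greater than $\eta$. The integrand is at most $1$. So for each pair, the projectors differ by more than $\eta/2$ with $\nu$-probability at least $\eta^2/2$.

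Draw $T=\lceil4\eta^{-2}\log K'\rceil$ independent points $\omega_\tau$ from $\nu$. By a union bound, with positive probability every pair differs by more than $\eta/2$ at some $\omega_\tau$. Some matrix entry then differs by more than $\eta/(2d)$, and a point of $\Gamma$ lies strictly between its two values. Thus the $K'$ patterns are distinct, and

$$\log K'\le Cq\log(d\Delta)+Cq\log\log K'.$$

Using $Cq\log x\le x/2+Cq\log(2Cq)$ with $x=\log K'$, together with $q\le d^2$, we obtain $\log K'\le Cq\log(d\Delta)$.

A maximal $\eta$-separated set therefore obeys this bound, uniformly in $\nu$, and every $v$ is within $\eta$ of one of its points. Let $\hat v$ be the first such point. This map is Borel, because the distance to a fixed point is a Borel function of $v$. ∎
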